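\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\setlist[enumerate,1]{label={\rm(\roman*)},leftmargin=2em}
\def\e{\varepsilon}
\def\ee{\mathbf e}
\def\E{\mathbb E}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title[A lower bound for evaluating the spectral expansion]{A lower bound for evaluating the spectral expansion by cycle counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix an integer $q\geq 2$. For a connected $(q+1)$-regular graph $X$ with eigenvalues $\lambda_1>\lambda_2\geq\ldots\geq\lambda_n$, put
$$
\mu(X)=q^{-\frac12}\max_{2\leq i\leq n}|\lambda_i|.
$$
The number of geodesic cycles of a single length $O(\e^{-1/2}\log n)$ distinguishes $\mu(X)\leq 2$ from $\mu(X)>2+\e$ when $0<\e\leq1$. We show that this length is optimal up to a factor depending on $q$, for all large even $n$ and $(\ln\ln n)^4/(\ln n)^2\leq\e\leq\e_0(q)$. Namely, there are a Ramanujan graph $X$ and a graph $X'$ with $\mu(X')>2+\e$, both $(q+1)$-regular of order $n$, with exactly the same number of geodesic cycles of each length up to $c(q)\e^{-1/2}\ln n$. In the same range, $\log\log n+\frac12\log\frac1\e+O(1)$ matrix multiplications are necessary and sufficient for algorithms that see the adjacency matrix only through traces.
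\end{abstract}
\maketitle

\section{Introduction}

The following conventions are in force in all sections. We write $\log$ for the binary logarithm and $\ln$ for the natural one. An integer $q\geq2$ is fixed and $d=q+1$. The positive constants $c,C$ may change from line to line; they and all implied constants depend only on $q$. Graphs are finite and simple, and $|G|$ is the order of $G$. If $X$ is a connected $d$-regular graph whose adjacency matrix $A$ has the eigenvalues $d=\lambda_1>\lambda_2\geq\ldots\geq\lambda_n$, then
$$
\mu(X)=q^{-\frac12}\max_{2\leq i\leq n}|\lambda_i|.
$$
Thus the spectral expansion of $X$ is $d-q^{1/2}\mu(X)$, and $\mu(X)\leq2$ says that $X$ is a nonbipartite {\it Ramanujan graph} \cite{LPS}.

A closed walk is a {\it geodesic cycle} if each of its shifts is backtrackless. Let $N_k(G)$ be the number of geodesic cycles of length $k$ in a graph $G$. By a {\it prime} we mean a geodesic cycle that is not a proper power, taken up to shift and reversal. Let $\pi_k(G)$ be the number of primes of length $k$. No geodesic cycle is a shift of its reverse, so
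\begin{gather}\label{Npi}
N_k(G)=\sum_{j\mid k}2j\,\pi_j(G).
\end{gather}
H.-W. Huang \cite{Huang,HuangLi} studied the numbers
\begin{gather}\label{Hk}
H_k=2(n-1)-\sum_{i=2}^nT_k(q^{-\frac12}\lambda_i),
\end{gather}
where $T_k$ is the polynomial with $T_k(x+x^{-1})=x^k+x^{-k}$. For given $n$ and $q$, the numbers $H_k$ and $N_k(X)$ determine each other \cite[(1) and Lemma 3.1]{Huang}. Hence the first $k$ terms of the sequences $H_j$, $N_j(X)$, $\pi_j(X)$ and $\tr(A^j)$ carry the same information. He proved that $H_k\geq0$ for an even $k$ forces $\mu(X)\leq1+\sqrt[k]{4n-7}$. His algorithm for estimating whether $\mu(X)\leq2+\e$ accordingly counts geodesic cycles of length about $\e^{-1}\ln n$, and it uses $O(\log\log_{1+\e}n)$ matrix multiplications.

We ask how short the cycles can be if all their counts are known exactly and may be processed in any way. The growth of the Chebyshev polynomials shows that the length $O(\e^{-1/2}\ln n)$ is enough (Lemma \ref{lem:upper}). Our main result, Theorem \ref{thm:main}, is the matching lower bound. There are $c,\e_0>0$ such that, for all large even $n$ and
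\begin{gather}\label{range}
\frac{(\ln\ln n)^4}{(\ln n)^2}\leq\e\leq\e_0,
\end{gather}
some connected $d$-regular graphs $X,X'$ of order $n$ satisfy
$$
\mu(X)<2,\qquad\mu(X')>2+\e,\qquad N_j(X)=N_j(X')\quad\hbox{for all }j\leq\frac{c\ln n}{\sqrt\e}.
$$
In particular, the cycle counts up to length $c(\ln n/\ln\ln n)^2$ do not decide the Ramanujan property. In the range (\ref{range}) we also determine, up to an additive constant, the number of matrix multiplications needed by an algorithm that reads only traces (Theorem \ref{thm:alg}).

The familiar way to make cycle counts agree is to make them vanish. There are Ramanujan graphs of logarithmic girth \cite{LPS}, and also graphs of logarithmic girth with a nontrivial eigenvalue above $2q^{1/2}$ \cite[Theorem 1.6]{AW}. By the Moore bound, no such argument can pass the length $2\log_qn+O(1)$, which also bounds the diameter of a Ramanujan graph \cite{LPS}. For small $\e$ our lengths are arbitrarily large multiples of this, and the integers to be matched are arbitrarily large powers of $n$. Moment matching has been used to prove lower bounds for spectrum estimation by Kong and Valiant \cite{KV} and by Jin, Musco, Sidford and Singh \cite{JMSS}; see \cite{PWYY} for unweighted graphs. Those bounds concern the Wasserstein distance between spectral distributions, which hardly sees a single eigenvalue. We know of no earlier pairs of fixed degree, one Ramanujan and one with $\mu>2+\e$, whose cycle counts agree up to a multiple of $\log n$ that is unbounded as $\e\to0$.

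The proof plants small graphs in a large Ramanujan graph, in the spirit of \cite{Kahale,MM,AW,DM}. The large graph comes from the theorems of J. Huang, McKenzie and Yau \cite{HMY} and of J. Huang and Yau \cite{HY} on random regular graphs. Planting controls long cycles only approximately. To remove the error we prove a result of separate interest: for large even $n$ and $k\leq(\ln n/\ln\ln n)^2$, the vectors $(\pi_1,\ldots,\pi_k)$ of $d$-regular Ramanujan graphs of order $n$ include every integer point of a box with half-sides $q^{j/2}n^{-c}$, $1\leq j\leq k$ (Theorem \ref{thm:box}).

The sections are arranged as follows. In \S\ref{s:graft} we describe the planting and its effect on $\mu$ and $\pi_k$. In \S\ref{s:small} we build two small irregular graphs with equal cycle counts on opposite sides of the Ramanujan threshold. In \S\ref{s:box} we prove the box theorem. In \S\ref{s:main} we combine these results.

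\section{The grafting of a small graph onto a Ramanujan graph}\label{s:graft}

An oriented edge $e$ has the start vertex $e^-$, the end vertex $e^+$ and the opposite $\bar e$. The {\it directed edge matrix} $W_G$ has $(e,f)$-entry $1$ if $e^+=f^-$ and $f\neq\bar e$, and $0$ otherwise. Then $N_k(G)=\tr(W_G^k)$. Let $\rho(G)$ be the spectral radius of $W_G$. Let $A$ and $D$ be the adjacency and degree matrices of $G$, and let $A_m$ count the backtrackless walks of length $m$ between pairs of vertices. We use the standard identities \cite{Bass,Terras}
\begin{align}
\det(I-uW_G)&=(1-u^2)^{|E(G)|-|G|}\det(I-uA+u^2(D-I)),\label{Bass}\\
\sum_{m\geq0}A_mu^m&=(1-u^2)(I-uA+u^2(D-I))^{-1}.\label{Am}
\end{align}
For $u>0$ let $\Psi_G(u)$ be the sum of $u^{|P|}$ over all backtrackless walks $P$ in $G$, where $|P|$ is the length. Walks of length zero are included, so $\Psi_G(u)\geq|G|$. Put
$$
u_*=q^{-\frac12}.
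$$
If $z=q^{1/2}u+q^{-1/2}u^{-1}$ with $0<|u|<u_*$, then on the infinite $d$-regular tree the entry of $(zI-q^{-1/2}A)^{-1}$ at two vertices at distance $i$ is
$$
\Gamma^{(i)}(z)=\frac{q^{1/2}u^{i+1}}{1-u^2}.
$$

\begin{thm}[\cite{HMY,HY}]\label{thm:random}
Let $Z$ be a uniformly random $d$-regular graph of even order $n\to\infty$, and let $\Gamma(z)=(zI-q^{-1/2}A)^{-1}$.
\begin{enumerate}
\item For some $C>0$, each of $Cn^{2/3}(q^{-1/2}\lambda_2-2)$ and $Cn^{2/3}(-q^{-1/2}\lambda_n-2)$ converges in distribution to the Tracy--Widom$_1$ law. This law is continuous and gives mass more than $0.8$ to $(-\infty,0)$.
\item Let $\varrho=\lfloor\frac1{10}\log_qn\rfloor$. There is $b>0$ such that, with probability $1-o(1)$, the following hold for all vertices $v,w$ and all $z$ with $|z|\leq2d$ and $\operatorname{Im}z\geq n^{-3/4}$. If $v,w$ are at distance $i\leq1$ and the ball of radius $\varrho$ about $v$ is a tree, then $|\Gamma_{vw}(z)-\Gamma^{(i)}(z)|\leq n^{-b}$. If their distance exceeds $2\varrho$, then $|\Gamma_{vw}(z)|\leq n^{-b}$.
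\end{enumerate}
\end{thm}

Part (i) is contained in \cite[Theorem 1.2]{HMY}. Part (ii) is a special case of the entrywise local law \cite[Theorem 4.2]{HY}, which compares $\Gamma_{vw}$ with the corresponding entry for the tree extension of a neighborhood of $\{v,w\}$ whose radius is a small multiple of $\log n$.

Let $\Omega_n$ be the set of $u\in\mathbb C$ with $q^{-3/4}\leq|u|\leq u_*$ such that $u$ is real or $|u|\leq u_*\exp(-1/\ln^3n)$.

\begin{lem}\label{lem:host}
There is a constant $0<a\leq1$ with the following property. For each large even $n$ there are a connected $d$-regular graph $Z$ of order $n$ with $\mu(Z)<2$ and a matching $M$ of at least $n^{1/2}$ edges of $Z$ such that
$$
K(u)=(I-uW_Z)^{-1}-I
$$
satisfies $|K_{ef}(u)|\leq n^{-a}$ for all $u\in\Omega_n$ and all orientations $e,f$ of edges of $M$.
\end{lem}
\begin{proof}
Put $\eta=n^{-3/4}$. By Theorem \ref{thm:random}(i), a random $Z$ is connected with $\mu(Z)\leq2-\eta$ with probability at least $0.6$. The usual exploration in the configuration model shows that a given ball of radius $\varrho$ fails to be a tree with probability $O(q^{2\varrho}/n)=o(1)$. Hence we can fix $Z$ such that $\mu(Z)\leq2-\eta$, the conclusion of Theorem \ref{thm:random}(ii) holds, and all but $o(n)$ of these balls are trees. Since $q^{2\varrho}\leq n^{1/5}$, we can greedily choose at least $n^{1/2}$ edges at mutual distances more than $2\varrho$ whose ends have tree balls. They form $M$.

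Let $u\in\Omega_n$ and $z=q^{1/2}u+q^{-1/2}u^{-1}$. We claim that on the vertices of $M$ the estimates of Theorem \ref{thm:random}(ii) hold at $z$ with the error $O(n^{-b}+\eta^{1/2})$. By conjugation only the case $0\leq\operatorname{Im}z<\eta$ needs a proof. If $u$ is not real, then $z$ is at distance at least $c/\ln^6n$ from $[-2,2]$. So $|\operatorname{Re}z|\geq2$ whether or not $u$ is real. Also $|z|\leq q^{1/4}+q^{-1/4}$. Therefore $|z-s|\geq\eta$ for each eigenvalue $s$ of $q^{-1/2}A$. With $z'=z+\mathrm i\eta$ and orthonormal eigenvectors $\psi_s$ we obtain
$$
|\Gamma_{vw}(z)-\Gamma_{vw}(z')|\leq\sum_s\frac{2\eta|\psi_s(v)\psi_s(w)|}{|z'-s|^2}\leq|\operatorname{Im}\Gamma_{vv}(z')|+|\operatorname{Im}\Gamma_{ww}(z')|.
$$
The functions $\Gamma^{(0)},\Gamma^{(1)}$ are H\"older continuous with exponent $\frac12$ on the closed upper half-plane and are real at $\operatorname{Re}z$. The claim follows by applying Theorem \ref{thm:random}(ii) at $z'$.

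Let $S_\pm$ be the matrices whose $(e,v)$-entries indicate $e^\pm=v$, and let $J$ be the matrix of $e\mapsto\bar e$. Then $W_Z=S_+S_-^{\mathsf T}-J$, and the Woodbury identity gives
$$
(1-u^2)(I-uW_Z)^{-1}=I-uJ+q^{-\frac12}(S_+-uS_-)\Gamma(z)(S_--uS_+)^{\mathsf T}.
$$
Replace the entries of $\Gamma(z)$ by their approximate values. The $(e,f)$-entry of the last term becomes $-u^2$ if $f=e$, becomes $u$ if $f=\bar e$, and vanishes otherwise. Hence $K_{ef}(u)=O(n^{-b}+\eta^{1/2})$, and the lemma follows.
\end{proof}

From now on $a$ is this constant, and a graph $Z$ with a matching $M$ as in Lemma \ref{lem:host} is called a {\it host}. A graph $G$, possibly empty or disconnected, is {\it admissible} if it has even order and maximum degree at most $d$. Let $\mathcal E$ consist of both orientations of some edges of $M$, and let $\phi:\mathcal E\to V(G)$ take each value $v$ exactly $d-\deg v$ times. Such a choice exists if $d|G|\leq2|M|$. Delete these edges from the disjoint union of $Z$ and $G$, and join $e^-$ to $\phi(e)$ for each $e\in\mathcal E$. The result is a simple $d$-regular graph $X$, which we call a {\it graft} of $G$ onto $Z$.

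Define a matrix $B(u)$, indexed by the oriented edges of $Z$ and supported on $\mathcal E\times\mathcal E$, by
\begin{gather}\label{B}
B_{ef}(u)=\sum_Pu^{|P|+1}-u\,\delta_{\bar e,f}-\delta_{e,f},
\end{gather}
where $P$ runs over the backtrackless walks in $G$ from $\phi(e)$ to $\phi(\bar f)$.

\begin{lem}\label{lem:det}
As rational functions of $u$,
$$
\det(I-uW_X)=\det(I-uW_Z)\det(I-uW_G)\det(I-B(u)K(u)).
$$
\end{lem}
\begin{proof}
Let $u$ be small. Identify $e\in\mathcal E$ with the new oriented edge from $e^-$ to $\phi(e)$. The oriented edges of $X$ that start in $Z$ then correspond to the oriented edges of $Z$. The block of $I-uW_X$ on the remaining oriented edges has determinant $\det(I-uW_G)$, because an edge from $G$ to $Z$ has no successor in that block.

We compute the Schur complement of this block. A walk that begins with $e\in\mathcal E$ follows a backtrackless walk $P$ in $G$, leaves from $\phi(\bar f)$ to $f^+$ for some $f\in\mathcal E$, and continues with any successor of $f$ in $Z$. The only forbidden case is that $|P|=0$ and $\bar f=e$. The successors of $e\notin\mathcal E$ are the same as in $Z$. Hence the Schur complement is
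$$
I-u(I+B)W_Z=(I-BK)(I-uW_Z).\qedhere
$$
\end{proof}

Put $r_0=u_*\exp(-1/\ln^2n)$.

\begin{lem}\label{lem:graft}
Let $n$ be large and even, let $q^{-3/4}\leq r\leq u_*$, and let $G$ be admissible with $\Psi_G(r)\leq n^{a/3}$. Then $G$ can be grafted onto any host $Z$ of order $n-|G|$, and each graft $X$ has the following properties:
\begin{enumerate}
\item $X$ is connected and $\mu(X)<q^{1/2}r+q^{-1/2}r^{-1}$.
\item If $r\leq r_0$, then for all $j\geq1$
\begin{gather}\label{contour}
N_j(X)-N_j(Z)-N_j(G)=\frac{j}{2\pi\mathrm i}\oint_{|u|=r}\sum_{m\geq1}\frac{\tr((BK)^m)}{m}\,\frac{du}{u^{j+1}},
\end{gather}
and $|\pi_j(X)-\pi_j(Z)-\pi_j(G)|\leq n^{-a/2}r^{-j}$.
\end{enumerate}
\end{lem}
\begin{proof}
Grafts exist since $|G|\leq n^{1/3}$. Let $\Omega$ be the part of $\Omega_{|Z|}$ with $|u|\leq r$. On $\Omega$ we have $\sum_{e,f}|B_{ef}|=O(\Psi_G(r))$, and so
\begin{gather}\label{tracebound}
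|\tr((BK)^m)|\leq\Big(\sum_{e,f}|B_{ef}|\cdot\max_{e,f\in\mathcal E}|K_{ef}|\Big)^m\leq(Cn^{-2a/3})^m.
\end{gather}
Thus $\Phi=\det(I-BK)$ equals $\exp(-\sum_m\tr((BK)^m)/m)$ on $\Omega$. It has no zero there, and it has winding number zero along each circle $|u|=r'$ contained in $\Omega$.

Since $\Psi_G(r)$ is finite, $\det(I-uW_G)$ has no zero with $|u|\leq r$. By (\ref{Bass}), the only zero of $\det(I-uW_Z)$ with $|u|<u_*$ is the simple zero $q^{-1}$. By Lemma \ref{lem:det} and the argument principle, $\det(I-uW_X)$ has exactly one zero inside each such circle. It is $q^{-1}$, because $X$ is $d$-regular.

(i): Using the circle $|u|=q^{-3/4}$ and the real points of $\Omega$, we see that the simple zero $q^{-1}$ is the only zero of $\det(I-uW_X)$ in $[-r,r]$. By (\ref{Bass}), each eigenvalue $\lambda$ of $X$ with $|\lambda|\geq qr+r^{-1}$ contributes a zero in this interval. This proves (i).

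(ii): The circle $|u|=r$ lies in $\Omega$, so $\Phi$ is holomorphic and nonzero on $|u|\leq r$. The $j$th Taylor coefficient of $-\ln\Phi$ is $(N_j(X)-N_j(Z)-N_j(G))/j$, and Cauchy's formula gives (\ref{contour}). By (\ref{tracebound}) its right side is $O(jr^{-j}n^{-2a/3})$. M\"obius inversion of (\ref{Npi}) and the bound $\sum_{i\leq j}r^{-i}=O(r^{-j})$ show that $\pi_j(X)-\pi_j(Z)-\pi_j(G)=O(r^{-j}n^{-2a/3})$.
\end{proof}

The next lemma is a quantitative form of Friedman's observation that a tangle forces a large eigenvalue \cite{Friedman}.

\begin{lem}\label{lem:outlier}
Let $X$ be a connected $d$-regular graph of large order $n$, and let $\delta\geq(\ln\ln n)^2/\ln n$. If $X$ has a subgraph $G$ with $|G|\leq n^{1/2}$ and $\rho(G)\geq q^{1/2}\exp(\delta)$, then $\mu(X)>2+\delta^2/4$.
\end{lem}
\begin{proof}
Otherwise $\mu(X)\leq2\cosh(\delta/2)$. Let $m=\lfloor\log_qn\rfloor$. By (\ref{Am}), the matrix $A_m$ of $X$ is the value of $q^{m/2}(U_m-q^{-1}U_{m-2})$ at $A/(2q^{1/2})$, where $U_m$ is the Chebyshev polynomial of the second kind. Its eigenvalue on the constant vector is $dq^{m-1}$, and its other eigenvalues are at most $2(m+1)q^{m/2}\exp(m\delta/2)$ in absolute value. Since $q^m|G|/n\leq q^{m/2}$, its principal submatrix on $V(G)$ has norm $O(mq^{m/2}\exp(m\delta/2))$. The $(e,f)$-entry of $W_G^{m+1}$ is at most the $(e^+,f^-)$-entry of $A_m$. So $\rho(G)^{m+1}$ is at most $d$ times that norm. This gives $\exp(m\delta/2)=O(m)$, which is false for large $n$.
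\end{proof}

\section{Two small graphs with the same $N_1,N_2,\ldots,N_k$}\label{s:small}

For a graph $G$ of maximum degree at most $d$ and $0<u\leq u_*$, consider the quadratic form
$$
Q_u(f)=\sum_vf(v)^2+\sum_{vw\in E(G)}\frac{u^2(f(v)^2+f(w)^2)-2uf(v)f(w)}{1-u^2}.
$$
Its matrix, also written $Q_u$, is $(I-uA+u^2(D-I))/(1-u^2)$.

\begin{lem}\label{lem:form}
\begin{enumerate}
\item If $Q_u$ is not positive definite, then $\rho(G)\geq u^{-1}$.
\item If $Q_u$ is positive definite, then $Q_u^{-1}$ has nonnegative entries with sum $\Psi_G(u)$. Each column $g$ of $Q_u^{-1}$ satisfies $g(w)\leq2u^{-1}g(v)$ for all edges $vw$.
\end{enumerate}
\end{lem}
\begin{proof}
(i): Since $Q_0=I$, some $Q_{u'}$ with $0<u'\leq u$ is singular. Now use (\ref{Bass}).

(ii): The matrix $u^{-1}I+u(D-I)-A$ is nonincreasing in $u$ on $(0,u_*]$. So $Q_{u'}$ is invertible for all $0\leq u'\leq u$. By Pringsheim's theorem the series (\ref{Am}) converges at $u$, and its sum is $Q_u^{-1}$. Finally, $Q_ug\geq0$ and $g\geq0$ give $ug(w)\leq(1+qu^2)g(v)\leq2g(v)$.
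\end{proof}

The subdivision of a $d$-regular graph has $\rho=q^{1/2}$, so it lies exactly on the threshold; this fact is also exploited in \cite{MM}. We move it slightly below the threshold by deleting a few edges, and attach many distant parts that can jointly move it above.

Let $L$ be a large integer, and let $\ell$ be the least integer with $u_*^\ell\leq1/(8L)$. Then $3\leq\ell\leq L$. An {\it arm} at a vertex $v$ consists of an edge from $v$ to the root of a complete $q$-ary tree of depth $L$, together with a new cycle of length $\ell$ through each leaf. One edge of each of these cycles is {\it marked}.

Let $Y$ be a connected $d$-regular graph with $s$ edges and $\mu(Y)\leq2$. Let $0<\alpha<1$ be a constant to be chosen, and suppose that $s\geq L/\alpha$. Partition $E(Y)$ into sets $E_0,E_1$ with $|E_0|=\lceil\alpha s/L\rceil$. Delete the edges in $E_0$. Subdivide each edge in $E_1$ once and attach an arm at its midpoint. For $y\subseteq E_1$, let $G_y$ be obtained by deleting the marked edges in all arms that are not indexed by $y$. The graphs $G_y$ have maximum degree at most $d$ and a common order, which is at most $sC^L$.

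\begin{lem}\label{lem:threshold}
There are constants $\alpha,\alpha',c_1\in(0,1)$ and $C_0\geq1$ such that the following hold for all large $L$:
\begin{enumerate}
\item $\rho(G_{E_1})\geq q^{1/2}\exp(c_1/L)$.
\item $\Psi_{G_{E_1}}(u_*\exp(-C_0/L))\leq s^2C^L$.
\item $\Psi_{G_y}(u_*)\leq s^2C^L$ whenever $|y|\leq\alpha's$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $u=u_*\exp(-\eta)$ with $0\leq\eta\leq1$. We minimize $Q_u$ over the values outside $V(Y)$, starting from the ends of the arms.

The form of a path is the inverse of the positive definite matrix $(u^{|i-j|})$. Hence eliminating the interior of a path of length $\ell$ leaves the term of one edge with $u^\ell$ in place of $u$. So a cycle through a leaf $w$ contributes $-\gamma_0f(w)^2$, where $\gamma_0=2u^\ell/(1+u^\ell)\leq1/(4L)$. Suppose that a vertex $w$ has received the contribution $-\gamma f(w)^2$ with $\gamma<1$, and has one remaining neighbor $v$. Eliminating $w$ has the positive pivot $(1-u^2)^{-1}-\gamma$, and it contributes
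$$
-\frac{u^2\gamma}{1-(1-u^2)\gamma}f(v)^2.
$$
Thus an arm without its marked edges, being a tree, contributes nothing. In an arm with its marked edges, a vertex at height $i$ receives the coefficient $-\gamma_i$, where
$$
\gamma_{i+1}^{-1}=\exp(2\eta)(\gamma_i^{-1}-1+u^2),
$$
and the midpoint receives $-\gamma$ with $\gamma=\gamma_{L+1}/q$. By induction $4L-i\leq\gamma_i^{-1}\leq\exp(2i\eta)\gamma_0^{-1}$ for $i\leq L+1$. Therefore $0<\gamma\leq1/L$, and $\gamma\geq c/L$ if $\eta\leq1/L$.

For $e\in E_1$ put $\gamma_e=\gamma$ if $e\in y$, and $\gamma_e=0$ otherwise. For $e=vw$ put $|f|_e^2=f(v)^2+f(w)^2$. Eliminating the midpoints, again with positive pivots, leaves the form
$$
Q'(f)=\sum_{e=vw\in E(Y)}\left(\beta_e(f(v)-f(w))^2+V_e|f|_e^2\right)
$$
on $V(Y)$. Here $\beta_e=0$ and $V_e=1/d$ for $e\in E_0$, while for $e\in E_1$
$$
\beta_e=\frac{u^2}{(1-u^2)(1+u^2-(1-u^2)\gamma_e)},\qquad V_e=\frac1d+\frac{u^2}{1-u^2}-2\beta_e.
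$$
When $\gamma_e=0$ we have $V_e=\frac1d-\frac{u^2}{1+u^2}$, which vanishes at $\eta=0$. So there are constants $0<c_2<1<C_2$, independent of $\alpha$, such that
\begin{gather}\label{V}
\beta_e\geq c_2,\qquad c_2\eta-C_2\gamma_e\leq V_e\leq C_2\eta-c_2\gamma_e\qquad(e\in E_1),
\end{gather}
and such that $\gamma\geq c_2/L$ if $\eta\leq1/L$.

(i): Take $\alpha=c_2^2/4$, $c_1=c_2^2/(2C_2)$, $y=E_1$ and $\eta=c_1/L$. Then $V_e\leq-c_2^2/(2L)$ on $E_1$. Since $|E_0|\leq2\alpha s/L$ and $|E_1|\geq s/2$, the form $Q'$ is negative on the constant function. Apply Lemma \ref{lem:form}(i).

For (ii) and (iii) it suffices to prove that $Q'(f)\geq c\|f\|^2/L$. Indeed, $Q_u$ is then positive definite, and the entries of $Q_u^{-1}$ on $V(Y)\times V(Y)$ are $O(L)$. Each vertex is within distance $3L$ of $V(Y)$. So Lemma \ref{lem:form}(ii) bounds all entries of the symmetric matrix $Q_u^{-1}$ by $C^L$, and the bounds on $\Psi$ follow.

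(ii): Take $C_0=(C_2+1)/c_2$ and $\eta=C_0/L$. Then $V_e\geq1/L$ for all $e$ by (\ref{V}).

(iii): Take $\eta=0$. By (\ref{V}) and the inequality $(f(v)-f(w))^2\leq2|f|_e^2$ on $E_0$,
$$
Q'(f)\geq c\sum_{vw\in E(Y)}(f(v)-f(w))^2+c\sum_{e\in E_0}|f|_e^2-\frac{C_2}L\sum_{e\in y}|f|_e^2.
$$
Write $f=m+g$, where $m$ is constant and $g$ has mean zero. The first sum is at least $(d-2q^{1/2})\|g\|^2$. Moreover,
$$
|E_0|m^2\leq\sum_{e\in E_0}|f|_e^2+d\|g\|^2,\qquad\sum_{e\in y}|f|_e^2\leq4|y|m^2+2d\|g\|^2.
$$
Consequently
$$
Q'(f)\geq c\Big(\|g\|^2+\frac{sm^2}L\Big)-\frac{C_2}L\left(4\alpha'sm^2+2d\|g\|^2\right).
$$
This gives the required bound when $\alpha'$ is a small constant and $L$ is large.
\end{proof}

A short cycle sees the marked edges of only a few arms. This yields an identity of Prouhet--Tarry--Escott type among the graphs $G_y$.

\begin{thm}\label{thm:small}
There is a constant $C_1\geq1$ such that, for all large $L$ and all $k\geq1$, there are admissible graphs $G,G'$ of the same order with the following properties:
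\begin{enumerate}
\item $N_j(G)=N_j(G')$ for all $j\leq k$.
\item $\Psi_G(u_*)$ and $\Psi_{G'}(u_*\exp(-C_1/L))$ are at most $\exp(C_1(L+k/L))$.
\item $\rho(G')\geq q^{1/2}\exp(c_1/L)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $t=\lceil k/L\rceil$. By Lemma \ref{lem:host} we can choose $Y$ with $s\geq\max\{L/\alpha,t/\alpha'\}$ and $s=O(L+k/L)$. Marked edges of different arms are at distance more than $2L$. So a cycle of length $j\leq k$ uses marked edges of at most $t$ arms. Sort the geodesic cycles of $G_{E_1}$ by the set $S\subseteq E_1$ of these arms. Inclusion--exclusion gives
$$
N_j(G_{E_1})=\sum_{|S|\leq t}\ \sum_{y\subseteq S}(-1)^{|S|-|y|}N_j(G_y)\qquad(j\leq k).
$$
There are at most $3^s$ terms, and their signs add up to $1$. Let $G$ be the disjoint union of the graphs $G_y$ in the positive terms. Let $G'$ be the disjoint union of $G_{E_1}$ and the graphs $G_y$ in the negative terms. Then $|G|=|G'|$ and (i) holds. Replace each of $G,G'$ by two copies of itself to make the order even. Parts (ii) and (iii) follow from Lemma \ref{lem:threshold}, because $\Psi$ is additive over components and increasing in $u$.
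\end{proof}

\section{The exact adjustment of $\pi_1,\pi_2,\ldots,\pi_k$}\label{s:box}

In this section $n$ is large and even, $1\leq k\leq(\ln n/\ln\ln n)^2$, and
$$
p=\left\lceil\frac{\ln n}{(\ln\ln n)^{3/2}}\right\rceil,\qquad m=2\cdot4^p\lceil\ln^5n\rceil.
$$
The numbers $C^p$, $q^{k/p}$ and $m$ are $n^{o(1)}$, whereas $n^{1/p}$ exceeds every fixed power of $\ln n$. All terms $o(1)$ are uniform in the other parameters.

A {\it type} is a pair of integers $(j,h)$ with $1\leq j\leq k$, $h\geq0$ and $q^{j/2-h}\geq n^{a/8}$. Given a type, write
$$
h=h_1+\cdots+h_p,\qquad j-2h-p=b_1+\cdots+b_p,
$$
where in each sum the terms are integers differing by at most $1$. Put $\kappa=q^{-\min_ib_i/2}$. Since $\min_ib_i\geq(j-2h)/p-2$, the $b_i$ are positive and
\begin{gather}\label{kappa}
\kappa^p\leq q^{p+h-j/2},\qquad q^{-k/p}\leq\kappa\leq(\ln n)^{-5}.
\end{gather}
The $i$th {\it wire} consists of a left and a right complete $q$-ary tree of depth $h_i$, whose leaves are paired by $q^{h_i}$ disjoint paths of length $b_i$. These paths are the {\it strands}. A {\it ring} of type $(j,h)$ consists of these $p$ wires and $p$ further edges called {\it switches}. The $i$th switch joins the right root of wire $i-1$ to the left root of wire $i$, with indices modulo $p$. Each switch $\sigma$ of the ring is assigned the number $\Lambda_\sigma=1/(4\kappa)$, so that $2\leq\Lambda_\sigma\leq n^{o(1)}$.

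Let $R$ be the disjoint union of $m$ rings of each type, with an isolated vertex added if this is needed to make the order even. It is admissible and $|R|\leq n^{o(1)}$. Given a value $x_\sigma\in\{0,1\}$ for each switch, let $R_x$ be obtained from $R$ by deleting the switches with $x_\sigma=0$.

\begin{lem}\label{lem:ring}
\begin{enumerate}
\item Give a walk $P$ the weight $u_*^{|P|}$, multiplied by $\Lambda_\sigma$ for each traversal of a switch $\sigma$. The backtrackless walks in $R$ have total weight at most $n^{o(1)}$. In particular $\Psi_{R_x}(u_*)\leq n^{o(1)}$ for all $x$.
\item The primes that use all switches of a ring of type $(j,h)$ include $q^h$ primes of length $j$. The sum of $u_*^{|P|}$ over the remaining ones is $o(q^{h-j/2})$.
\end{enumerate}
\end{lem}
\begin{proof}
Between two consecutive strands, a backtrackless walk makes either a {\it turn} to another leaf of the same tree, or a {\it pass} through a switch to a leaf of a neighboring wire. Starting from a given leaf of wire $i$, the sum of $u_*^{|P|}$ over the turns is
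$$
\sum_{t=1}^{h_i}(q-1)q^{t-1}u_*^{2t}\leq k.
$$
Over the passes into the neighboring wire $i'$ it is $q^{-h_i/2}u_*q^{h_{i'}/2}\leq1$.

(i): Extending a walk by a turn or a pass, followed by the next strand, multiplies the total weight by at most $(k+\frac1{4\kappa})\kappa\leq\frac12$. So the walks that begin and end with a complete strand have total weight $O(|R|)$. A backtrackless walk that contains no complete strand uses at most one switch. There are $O(|R|^2)$ such walks, since $O(1)$ of them have given first and last edges. Each backtrackless walk is a concatenation of at most three walks of these two kinds. This proves (i).

(ii): A prime using all switches makes at least $p$ passes and traverses a strand of each wire. Suppose that it has $p+t$ traversals of strands. If $t=0$, it goes once around the ring. There are $q^h$ such primes, each of length $j$.

Let $t\geq1$. Orient and shift the prime so that it begins with the first switch, directed into the first wire. Its pattern of turns and passes has at most $\binom{p+t}{p}2^t\leq(2p+2)^t$ possibilities. The pattern determines the sequence of wires and has at most $t$ turns. The factors $q^{\pm h_i/2}$ cancel around the cycle. Hence each pattern contributes at most
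$$
u_*^{p+b_1+\cdots+b_p}(k\kappa)^t=q^{h-j/2}(k\kappa)^t.
$$
By (\ref{kappa}) we have $(2p+2)k\kappa=o(1)$. Summing over $t\geq1$ gives (ii).
\end{proof}

Fix an admissible graph $G$ with $\Psi_G(u_*)\leq n^{a/4}$ and a host $Z$ of order $n-|G|-|R|$. Let $R_0$ be $R$ without its switches. Choose a graft of $G\cup R_0$ onto $Z$ in which each switch $\sigma$ has its own edge $e_\sigma$ of $M$, with $\phi(e_\sigma)$ and $\phi(\bar e_\sigma)$ the two ends of $\sigma$. For each $\sigma$ with $x_\sigma=1$, delete the two corresponding edges between $Z$ and $R_0$, and restore $\sigma$ and $e_\sigma$. The result $X_x$ is a graft of $G\cup R_x$. By Lemma \ref{lem:graft}(i) with $r=u_*$,
\begin{gather}\label{allRam}
X_x\hbox{ is connected and }\mu(X_x)<2\qquad\hbox{for all }x.
\end{gather}
Put $F(x)=(\pi_1(X_x),\ldots,\pi_k(X_x))$.

For a power series $g$ in the variables $x_\sigma$, let $\|g\|_\Lambda$ be obtained by replacing each coefficient by its absolute value and each $x_\sigma$ by $\Lambda_\sigma$. Define $\|g\|_{(2)}$ in the same way with all variables replaced by $2$. Both norms are submultiplicative.

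\begin{lem}\label{lem:error}
For each $j\leq k$ there is a power series $g_j$ with $\|g_j\|_\Lambda\leq q^{j/2}n^{-a/2}$ such that
$$
\pi_j(X_x)=\pi_j(Z)+\pi_j(G)+\pi_j(R_x)+g_j(x)\qquad\hbox{for all $0$-$1$ vectors $x$}.
$$
\end{lem}
\begin{proof}
Let $\mathcal E$ and $\phi$ belong to the graft of $G\cup R_0$. Put $\chi_e=1-x_\sigma$ if $e\in\{e_\sigma,\bar e_\sigma\}$, and $\chi_e=1$ for the other $e\in\mathcal E$. For a walk $P$ let $x^P$ be the product of $x_\sigma$ over its traversals of switches. The matrix (\ref{B}) of $X_x$ is given by
$$
B_{ef}=\chi_e\chi_f\Big(\sum_Pu^{|P|+1}x^P-u\,\delta_{\bar e,f}-\delta_{e,f}\Big),
$$
where $P$ runs over the backtrackless walks from $\phi(e)$ to $\phi(\bar f)$ in $G\cup R$. Regard this as a power series in $x$. By Lemma \ref{lem:ring}(i), $\sum_{e,f}\|B_{ef}\|_\Lambda\leq n^{a/4+o(1)}$ for $|u|\leq u_*$. The matrix $K$ does not depend on $x$. So on the circle $|u|=r_0$ the estimate (\ref{tracebound}) holds with $\|\cdot\|_\Lambda$ in place of the absolute value. Define $g_j$ by applying the M\"obius inversion of (\ref{Npi}) to the right side of (\ref{contour}) with $r=r_0$. Then $\|g_j\|_\Lambda=O(r_0^{-j}n^{-2a/3})$, and $r_0^{-j}=O(q^{j/2})$ since $j\leq\ln^2n$.
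\end{proof}

Let $x$ be uniformly random, and write $\ee(t)=\exp(2\pi\mathrm it)$. For $\theta\in[-\frac12,\frac12]^k$ put $\|\theta\|=\max_jq^{j/2}|\theta_j|$. The next proof adapts the argument of Babai, Nisan and Szegedy for the generalized inner product \cite{BNS}.

\begin{lem}\label{lem:Fourier}
If $\|\theta\|\geq n^{a/8}$, then $|\E\,\ee(\theta\cdot F(x))|\leq\exp(-c\ln^5n)$.
\end{lem}
\begin{proof}
Choose $j$ with $q^{j/2}|\theta_j|=\|\theta\|$, and then $h\geq0$ with $\frac1{2q}<q^h|\theta_j|\leq\frac12$. We have $q^{j/2-h}\geq\|\theta\|$, so $(j,h)$ is a type. It suffices to prove the bound after fixing the variables of all other types. This does not increase the norms in Lemma \ref{lem:error}.

Let $x_i=(x_{i,1},\ldots,x_{i,m})$ be the group of variables of the $i$th switches in the $m$ rings of type $(j,h)$. Take independent copies $x_i^0,x_i^1$ of each group. For a real function $f$ put
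$$
\nabla f=\sum_{\iota\in\{0,1\}^p}(-1)^{\iota_1+\cdots+\iota_p}f(x_1^{\iota_1},\ldots,x_p^{\iota_p}).
$$
Applying the Cauchy--Schwarz inequality once for each group gives
\begin{gather}\label{CS}
|\E\,\ee(f)|^{2^p}\leq\E\,\ee(\nabla f).
\end{gather}
The operator $\nabla$ annihilates each monomial that misses a group. A prime of $R$ lies in one ring, and it is present in $R_x$ exactly when all of its switches are. Hence Lemma \ref{lem:error} gives
$$
\nabla(\theta\cdot F)=\xi\sum_{b=1}^m\prod_{i=1}^p(x^0_{i,b}-x^1_{i,b})+\nabla g,\qquad g=\sum_{l=1}^k\theta_lg_l.
$$
Here $\xi$ is the sum of $\theta_{|P|}$ over the primes $P$ of length at most $k$ that use all switches of one ring. By Lemma \ref{lem:ring}(ii),
$$
\xi=q^h\theta_j+o(\|\theta\|q^{h-j/2})=(1+o(1))q^h\theta_j,
$$
so $\frac1{3q}\leq|\xi|\leq\frac23$. Only the monomials of $g$ of degree at least $p$ contribute to $\nabla g$. Therefore (\ref{kappa}) yields
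$$
\|\nabla g\|_{(2)}\leq2^p(8\kappa)^p\|g\|_\Lambda\leq(16\kappa)^pk\|\theta\|n^{-a/2}\leq(16q)^pkn^{-a/2}\leq1.
$$

Expand $\ee(\nabla g)$ as a power series. Its norm $\|\cdot\|_{(2)}$ is at most $\exp(2\pi)$. So its monomials of degree more than $m/2$ contribute $O(2^{-m/2})$ to $\E\,\ee(\nabla(\theta\cdot F))$. Each other monomial misses at least $m/2$ rings. By independence, each missed ring $b$ supplies the factor
$$
\E\,\ee\Big(\xi\prod_{i=1}^p(x^0_{i,b}-x^1_{i,b})\Big)=1-2^{-p}(1-\cos2\pi\xi)\in[0,1-c2^{-p}].
$$
Thus $\E\,\ee(\nabla(\theta\cdot F))=O(\exp(-c2^{-p}m))$. The lemma follows from (\ref{CS}) and the choice of $m$.
\end{proof}

We can now prove the box theorem. The statement in the introduction is the case in which $G$ is empty.

\begin{thm}\label{thm:box}
Let $n$ be large and even, and let $1\leq k\leq(\ln n/\ln\ln n)^2$. Let $G$ be admissible with $\Psi_G(u_*)\leq n^{a/4}$, and let $Z$ be a host of order $n-|G|-|R|$. Then there is a $0$-$1$ vector $x^*$ with the following property. If $v\in\mathbb Z^k$ and
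$$
|v_j-\pi_j(Z)-\pi_j(G)-\pi_j(R_{x^*})|\leq q^{j/2}n^{-a/4}\qquad\hbox{for all }j\leq k,
$$
then some connected $d$-regular graph $X$ of order $n$ has $\mu(X)<2$ and $\pi_j(X)=v_j$ for all $j\leq k$.
\end{thm}
\begin{proof}
Let $\nu$ be the distribution of $F(x)$, and let $\hat\nu(\theta)=\E\,\ee(\theta\cdot F(x))$. Since $0\leq\pi_j(X_x)\leq ndq^j$, the support of $\nu$ has at most $\exp(\ln^4n)$ points. Choose $x^*$ such that $v^*=F(x^*)$ maximizes $\nu$. Then $\nu(v^*)\geq\exp(-\ln^4n)$.

We use a classical device of Wiener and Ditkin. Let $\chi$ be a smooth function that is $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For small $\tau>0$, let $\psi$ be the $1$-periodic function equal to $(\ee(-t)-1)\chi(t/\tau)$ on $[-\frac12,\frac12]$. Write $\psi(t)=\sum_{l\in\mathbb Z}\psi_l\ee(lt)$. By the Cauchy--Schwarz inequality and Parseval's identity,
$$
\sum_l|\psi_l|\leq\|\psi\|_{L^2}+\|\psi'\|_{L^2}=O(\tau^{1/2}).
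$$
Fix an absolute constant $\tau$ for which this sum is at most $\frac12$.

Let $v$ be as in the statement and $w=v-v^*$. Lemma \ref{lem:error} gives $|w_j|\leq2q^{j/2}n^{-a/4}$. If $\|\theta\|<n^{a/8}$, then $|\theta\cdot w|\leq2kn^{-a/8}\leq\tau$, and so $\ee(-\theta\cdot w)-1=\psi(\theta\cdot w)$. For all other $\theta$ we have Lemma \ref{lem:Fourier}. Fourier inversion on $[-\frac12,\frac12]^k$ now gives
\begin{align*}
\nu(v)-\nu(v^*)&=\int\hat\nu(\theta)\,\ee(-\theta\cdot v^*)\,(\ee(-\theta\cdot w)-1)\,d\theta\\
&=\int\hat\nu(\theta)\,\ee(-\theta\cdot v^*)\,\psi(\theta\cdot w)\,d\theta+O(\exp(-c\ln^5n))\\
&=\sum_l\psi_l\,\nu(v^*-lw)+O(\exp(-c\ln^5n)).
\end{align*}
The last sum is at most $\frac12\nu(v^*)$ in absolute value. Hence $\nu(v)>0$, which means that $v=F(x)$ for some $x$. By (\ref{allRam}) the graph $X=X_x$ has the required properties.
\end{proof}

\section{A sharp lower bound for evaluating $\mu(X)$}\label{s:main}

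We first record the upper bound. It comes from the proof of \cite[Proposition 4.7]{HuangLi}, with the exact growth of $T_k$ in place of the estimate used there.

\begin{lem}\label{lem:upper}
Let $X$ be a connected $d$-regular graph of order $n$, let $0<\e\leq1$, and let $k\geq2\e^{-1/2}\ln(4n)$ be even. If $\mu(X)\leq2$ then $H_k\geq0$. If $\mu(X)>2+\e$ then $H_k<0$.
\end{lem}
\begin{proof}
The first assertion follows from (\ref{Hk}), since $|T_k|\leq2$ on $[-2,2]$. For the second, write $\mu(X)=2\cosh\vartheta$ with $\vartheta>0$. Then $\vartheta\geq\frac12\sqrt\e$, so $T_k(\mu(X))\geq\exp(k\vartheta)\geq4n$. The polynomial $T_k$ is even and is at least $-2$ on the real line. Thus $H_k\leq2(n-1)+2(n-2)-4n<0$.
\end{proof}

\begin{thm}\label{thm:main}
For each $q\geq2$ there are $c,\e_0>0$ and $n_0$ with the following property. If $n\geq n_0$ is even and $(\ln\ln n)^4/(\ln n)^2\leq\e\leq\e_0$, then there are connected simple $(q+1)$-regular graphs $X,X'$ of order $n$ such that $\mu(X)<2$, $\mu(X')>2+\e$ and
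$$
N_j(X)=N_j(X')\qquad\hbox{for all }1\leq j\leq c\,\e^{-\frac12}\ln n.
$$
\end{thm}
\begin{proof}
Set
$$
L=\left\lfloor\frac{c_1}{2\sqrt\e}\right\rfloor,\qquad k=\left\lfloor\frac{aL\ln n}{8C_1}\right\rfloor,\qquad r=u_*\exp(-C_1/L).
$$
Choose $\e_0\leq1$ so small that Theorem \ref{thm:small} applies and $r\geq q^{-3/4}$. Then $k\geq c\,\e^{-1/2}\ln n$. The lower bound on $\e$ gives $L\leq\ln n/(\ln\ln n)^2$. Hence $k\leq(\ln n/\ln\ln n)^2$ and $r\leq r_0$.

Let $G,G'$ be the graphs of Theorem \ref{thm:small}. Both $\Psi_G(u_*)$ and $\Psi_{G'}(r)$ are at most $n^{a/8+o(1)}\leq n^{a/4}$. Take a host $Z$ of order $n-|G|-|R|$, and let $x^*$ be given by Theorem \ref{thm:box} for $G$ and $Z$. Let $X'$ be a graft of $G'\cup R_{x^*}$ onto the same host. It has order $n$ because $|G'|=|G|$. By Lemma \ref{lem:ring}(i) we have $\Psi_{G'\cup R_{x^*}}(r)\leq n^{a/3}$, so Lemma \ref{lem:graft} applies and $X'$ is connected. Lemma \ref{lem:outlier} with $\delta=c_1/L\geq2\sqrt\e$ shows that $\mu(X')>2+\e$.

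For $j\leq k$ we have $\pi_j(G')=\pi_j(G)$ by (\ref{Npi}), and $r^{-j}\leq q^{j/2}n^{a/8}$. Therefore Lemma \ref{lem:graft}(ii) gives
$$
|\pi_j(X')-\pi_j(Z)-\pi_j(G)-\pi_j(R_{x^*})|\leq q^{j/2}n^{-3a/8}.
$$
By Theorem \ref{thm:box}, some connected $d$-regular graph $X$ of order $n$ has $\mu(X)<2$ and $\pi_j(X)=\pi_j(X')$ for all $j\leq k$. The theorem follows from (\ref{Npi}).
\end{proof}

A {\it trace algorithm} is given $n,q,\e$ and starts with the matrices $I$ and $A$. It may form linear combinations and products of the matrices it has, and it may read their traces but not their entries. Any deterministic computation and branching on scalars is free. Once $n$ and $q$ are known, the algorithm of \cite{Huang} is of this kind.

\begin{thm}\label{thm:alg}
Let $q,n,\e$ be as in Theorem \ref{thm:main}. Consider the trace algorithms that, on connected $(q+1)$-regular graphs of order $n$, accept if $\mu(X)\leq2$ and reject if $\mu(X)>2+\e$. The least worst-case number of matrix multiplications of such an algorithm is
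$$
\log\log n+\tfrac12\log\tfrac1\e+O(1).
$$
\end{thm}
\begin{proof}
Since $T_{2j}=T_j^2-2$, the number $H_{2^t}$ can be computed with $t$ multiplications. So Lemma \ref{lem:upper} gives the upper bound. After $t$ multiplications, every available matrix is a polynomial in $A$ of degree at most $2^t$. Its trace is determined by that polynomial and by $n,q,N_1,\ldots,N_{2^t}$. If $2^t\leq c\,\e^{-1/2}\ln n$, an algorithm with at most $t$ multiplications therefore runs identically on the two graphs of Theorem \ref{thm:main}. It errs on one of them.
\end{proof}

We end with a remark on the scope of these results. Theorem \ref{thm:alg} says nothing about algorithms that inspect matrix entries. We have not determined the best constant $c$ in Theorem \ref{thm:main}. Our method also stops near $\e=(\ln n)^{-2}$, where the arms of \S\ref{s:small} become as large as the host, and we leave open how many of the $N_k$ are needed for smaller $\e$.

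\end{document}
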